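# The Limits of Neural Regression Collapse in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Regression Collapse (NRC) is the concentration of last-layer features on the $n$-dimensional row space of the last-layer weights, where $n$ is the target dimension. In the Unconstrained Feature Model (UFM), arbitrarily weak regularization produces it. We ask whether this extends to fully connected ReLU networks with weight decay on all weights and hidden biases.

For every $n\ge2$ and $\varepsilon>0$, we construct one dataset, with scalar inputs and small overall scale, on which collapse fails at every depth. Suppose that the width is at least the number of distinct inputs and that the weight decay is below a threshold depending only on the dataset. Then every global minimizer with a nonzero last layer has NRC1 and NRC2 at least $1-\varepsilon$, where $1$ is the largest possible value, and NRC3 at least $3/2-\varepsilon$. Its first $n$ principal components explain at most an $\varepsilon$ fraction of the feature variance.

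Scalar targets behave in the opposite way. For $n=1$ and any $M\ge2$ examples with distinct inputs and distinct targets, every global minimizer of depth $L$ and width at least $M$ with a nonzero last layer has NRC1 and NRC2 at most $1/M+O(L^{-1/17})$. This conclusion fails if the hidden biases are not penalized.

## 1 Introduction

Neural collapse was discovered in classifiers by Papyan et al. (2020). Andriopoulos et al. (2024) identified a counterpart for regression with $n$-dimensional targets. It has three parts: (NRC1) the last-layer features lie near the span of their first $n$ principal components; (NRC2) they lie near the row space of the last-layer matrix $W$; and (NRC3) $WW^T$ is nearly proportional to $\Sigma^{1/2}-\gamma^{1/2}I_n$, where $\Sigma$ is the target covariance.

Andriopoulos et al. observed these properties in networks trained with weight decay. They proved them for the UFM, where the features are free variables with a quadratic penalty. The usual justification of the UFM is that a large enough network can produce any features. One might therefore hope to strengthen their theorem as follows: on any fixed dataset, the minimizers of the actual weight-decay objective are approximately collapsed once the network is deep and wide enough.

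We show that this is false for every $n\ge2$, and that the failure can be almost total. On a single dataset, at every depth, every sufficient width and every sufficiently small weight decay, all nonconstant global minimizers have NRC1 and NRC2 arbitrarily close to their maximum. The proof identifies the last layer of all such minimizers for a family of datasets, with an error that is uniform in depth and width.

We then show that the example needs more than one output. For distinct scalar targets, depth forces NRC1 and NRC2 on arbitrary distinct inputs, with the possible exception of one example. The cause is the penalty on the hidden biases, which the UFM does not model.

## 2 Related work

The UFM was introduced by Mixon et al. (2020). For regression, Rangamani and Unal (2026) report collapse below the last layer and leave its theoretical characterization open. For classification, Súkeník et al. (2024) show that a deep nonlinear UFM can prefer solutions of *lower* rank than the collapsed one. In our example the centered features have the *largest* rank that the data allow.

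Several papers go beyond free features. Hong and Ling (2024) study when shallow classifiers can collapse. Jacot et al. (2025) prove collapse for networks ending in several linear layers. Súkeník et al. (2025) prove, for general continuous losses, that the optima of certain regularized ResNets and transformers with layer normalization approach those of a UFM as the depth grows. Our example shows that plain ReLU networks do not in general approach the optima of the regression UFM.

Very deep networks of small norm are biased toward low rank (Timor et al., 2023; Jacot, 2023a,b). These results concern an average layer, some layer, or almost all layers, so they do not determine the last one. We use the expansion of the parameter norm into a depth term and a logarithmic term from Jacot (2023b). We also use the idea of locating and replacing a nearly rank-one layer from Golowich et al. (2018).

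The work closest to our example concerns scalar inputs. Savarese et al. (2019) relate weight decay in shallow networks to the total variation of the derivative, and Boursier and Flammarion (2023) analyze the effect of penalizing biases. Nakhleh et al. (2024) show that shallow multi-output networks with a free skip connection generically learn the connect-the-dots interpolant, which uses a neuron for each interior data point. Nakhleh and Nowak (2026) prove a depth saturation theorem from the observation that a ReLU can add only limited second-order variation. Lemma A.3 below is a version of that observation. What we add is a matching certificate and a stability argument, which together determine the last-layer features at every depth.

## 3 Neural regression collapse in ReLU networks

The data are $(x_i,y_i)$, $i=1,\dots,M$, with $y_i\in\mathbb R^n$. The target covariance is $\Sigma$, and its least eigenvalue is $\lambda_{\min}$. With $\sigma(t)=\max(t,0)$, a network of depth $L\ge2$ and width $d$ computes
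$$h^0(x)=x,\qquad h^l(x)=\sigma(W_lh^{l-1}(x)+b_l)\in\mathbb R^d\quad(1\le l<L),\qquad f(x)=W_Lh^{L-1}(x)+b.$$
Write $W=W_L$, $h=h^{L-1}$, $h_i=h(x_i)$ and $\hat y_i=f(x_i)$. We study the training objective of Andriopoulos et al., in which only the output bias is unpenalized:
$$\tfrac12\,\mathrm{MSE}+\tfrac\lambda2R,\qquad \mathrm{MSE}=\frac1M\sum_i\|\hat y_i-y_i\|^2,\qquad R=\sum_{l\le L}\|W_l\|_F^2+\sum_{l<L}\|b_l\|^2. \tag{1}$$
For $\lambda>0$ the objective is coercive, so global minimizers exist. We call one *nontrivial* if $W\ne0$.

### 3.1 Collapse metrics

Let $\tilde h_i=h_i/\|h_i\|$. Let $\Pi_1$ project onto the first $n$ principal components of the features, and let $\Pi_2$ project onto the row space of $W$. The metrics of Andriopoulos et al. are
$$\mathrm{NRC1}=\frac1M\sum_i\|\tilde h_i-\Pi_1\tilde h_i\|^2,\qquad \mathrm{NRC2}=\frac1M\sum_i\|\tilde h_i-\Pi_2\tilde h_i\|^2,$$
$$\mathrm{NRC3}(\gamma)=\left\|\frac{WW^T}{\|WW^T\|_F}-\frac{\Sigma^{1/2}-\gamma^{1/2}I_n}{\|\Sigma^{1/2}-\gamma^{1/2}I_n\|_F}\right\|_F^2,\qquad 0<\gamma<\lambda_{\min}.$$
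The first two lie in $[0,1]$ and the third in $[0,2]$. Our results hold whether or not the features are centered when computing $\Pi_1$. A zero feature may be assigned any summand in $[0,1]$.

We also write $\mathrm{EVR}_n$ for the sum of the $n$ largest eigenvalues of the feature covariance, divided by its trace.

## 4 Main results

The proofs of the three theorems are in the appendix.

### 4.1 Multivariate case

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon<1$. There are a dataset and a number $\lambda_0>0$ with the following properties. The inputs are scalar, there are $K=O(n/\varepsilon)$ distinct examples (some repeated), and $\Sigma$ is positive definite. For all $L\ge2$, $d\ge K$ and $0<\lambda\le\lambda_0$, every nontrivial global minimizer of (1) satisfies:*

*(i) $\mathrm{NRC1}\ge1-\varepsilon$ and $\mathrm{NRC2}\ge1-\varepsilon$;*

*(ii) $\mathrm{EVR}_n\le\varepsilon$;*

*(iii) $\mathrm{NRC3}(\gamma)\ge3/2-\varepsilon$ for every $\gamma\in(0,\lambda_{\min})$.*

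The dataset comes from a family for which we can describe the minimizers. Fix $K\ge3$ and choose:

- points $0=\xi_1<\dots<\xi_K=1$ and integer multiplicities $\mu_i\ge1$;
- positive numbers $a_1,\dots,a_{K-1}$ with sum $1$;
- distinct unit vectors $u_1,\dots,u_{K-1}\in\mathbb R^n$ whose pairwise angles are below $60^\circ$.

Define
$$r_k(\xi)=\sigma(\xi-\xi_k),\qquad \psi(\xi)=\big(\sqrt{a_k}\,r_k(\xi)\big)_{k<K},\qquad V=\big[\sqrt{a_1}u_1\ \cdots\ \sqrt{a_{K-1}}u_{K-1}\big].$$
For $\tau>0$, the dataset $\mathcal D_\tau$ contains $\mu_i$ copies of the example $(\tau\xi_i,\ \tau V\psi(\xi_i))$ for each $i$.

**Theorem 4.2.** *Let $\varepsilon>0$. For every sufficiently small $\tau$ there is $\lambda_0>0$ such that the following holds on $\mathcal D_\tau$ for all $L\ge2$, $d\ge K$ and $0<\lambda\le\lambda_0$. For each nontrivial global minimizer there is $Q\in\mathbb R^{d\times(K-1)}$ with orthonormal columns such that*
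$$\|W-VQ^T\|_F\le\varepsilon,\qquad \max_i\left\|\frac{h(\tau\xi_i)-h(0)}\tau-Q\psi(\xi_i)\right\|\le\varepsilon .$$
*If $a_1\le1/2$, then also $\|h(0)\|\le4\tau\sqrt{a_1}$.*

Three comments explain the scope of these theorems.

1. The statements are not vacuous at any depth. By Lemma A.1, all minimizers are nontrivial when $\lambda\le c/L$, and none is when $\lambda>C/L$, where $c$ and $C$ depend only on the data. For large $L$, the theorems therefore cover every weight decay at which a minimizer is nonconstant.

2. For small $\varepsilon$, Theorem 4.2 gives centered features of rank $K-1$, the maximum possible, even when $n=2$. This occurs for simple targets. Sample $y=(x^2,x^3)$ on a uniform grid of $[0,1/2]$ with spacing $w$. The first slope and the subsequent slope changes have directions $(1,w)$ and $(1,3x_k)$. These are distinct and within $\arctan(3/2)<60^\circ$ of each other. After a change of input and target units, this dataset is some $\mathcal D_\tau$.

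3. Repeated examples are needed only for parts (ii) and (iii) of Theorem 4.1. Without repetitions, the same proof gives $\mathrm{NRC1},\mathrm{NRC2}\ge1-(n+2)/M-\varepsilon$ for any $M\ge n+3$, with every target coordinate strictly increasing in $x$.

### 4.2 Univariate case

**Theorem 4.3.** *Let $n=1$. Fix $M\ge2$ examples with distinct inputs, of any dimension, and distinct targets. There is a constant $C$, depending only on the data, such that for all $L\ge2$, $d\ge M$ and $\lambda>0$, every nontrivial global minimizer of (1) satisfies*
$$\mathrm{NRC1},\ \mathrm{NRC2}\le\frac1M+CL^{-1/17},\qquad \mathrm{EVR}_1\ge1-CL^{-1/17}.$$

The term $1/M$ allows for one feature vector so close to the origin that its direction is not controlled. NRC3 is identically zero when $n=1$. We have not optimized the exponent.

Theorem 4.3 applies to each target coordinate of the datasets in comment 3. A very deep network fitted to any single coordinate is thus nearly collapsed, while a network fitted to all coordinates together is far from collapsed at every depth.

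### 4.3 Removing the penalty on the biases

Theorem 4.3 is false if the hidden biases are omitted from $R$. Take the scalar data $y_i=\sum_ka_kr_k(\xi_i)$ at the inputs $\xi_i$, and fix any $L$.

Let $N$ be the seminorm of Lemma A.3. That lemma and the AM–GM inequality bound twice the objective below by $\mathrm{MSE}+\lambda LN(\hat y)^{2/L}$. As $\lambda\to0$, the minimizers $\hat y$ of this expression tend to $y$. For small $\lambda$ they therefore equal a constant plus $\sum_k\hat a_kr_k$, with $\hat a_k>0$ and $N(\hat y)=\sum_k\hat a_k$.

Consider the network that copies its input through single neurons and has last-layer features $\sqrt{\hat a_k}\,r_k$. After its layers are rescaled to equal norms, it attains the lower bound, so it is a global minimizer. If the $a_k$ increase rapidly, its features at $\xi_2,\dots,\xi_M$ are nearly orthogonal. Then NRC1 and NRC2 are at least $1-2/M-\varepsilon$.

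## 5 Conclusion

The UFM theorem for multivariate regression cannot be extended to the global minimizers of ReLU networks by assuming only that the network is large and the weight decay is small. Any extension needs an assumption on the data. For distinct scalar targets, depth is enough.

Our results concern global minimizers and do not describe training dynamics. The extremal datasets have small scale and very uneven slope changes, so they do not conflict with the published experiments. Finding conditions on multivariate data that guarantee collapse remains open.

## A Supplementary lemmas

Put $\rho_l=\|W_l\|_F$, $P_0=1$, $P_l=\rho_1\cdots\rho_l$ and $P=P_L$. The map computed by layers $k+1,\dots,l$ is Lipschitz with constant $\rho_{k+1}\cdots\rho_l$.

Let $\varphi(t)=t-1-\log t\ge0$. When $P>0$,
$$R=L+2\log P+\sum_{l=1}^LE_l,\qquad E_l:=\varphi(\rho_l^2)+\|b_l\|^2, \tag{2}$$
where we set $b_L=0$. For $\rho$ in a compact subset of $(0,\infty)$, $\varphi(\rho^2)$ is comparable to $(\log\rho)^2$. Layers with fewer than $d$ neurons are understood to be padded with zeros.

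The first lemma bounds minimizers uniformly in the architecture.

**Lemma A.1.** *Suppose that equal inputs have equal targets, the targets are not all equal, and $d$ is at least the number of distinct inputs. There are $c,C,\lambda_0>0$, depending only on the data, such that:*

*(i) If $\lambda\le c/L$, all global minimizers are nontrivial. If a nontrivial one exists, then $\lambda\le C/L$.*

*(ii) If $\lambda\le\lambda_0$, every nontrivial global minimizer has $\mathrm{MSE}\le C\lambda$, $c\le P\le C$ and $\sum_lE_l\le C$.*

*(iii) Every nontrivial global minimizer has $\rho_1\le\dots\le\rho_L$ and $P_l\le\max(1,P)$ for all $l$.*

*Proof.* Map the distinct inputs injectively into $[0,\infty)$ by an affine function. Copy this scalar through single neurons of weight one, and interpolate the targets with ramps in the last hidden layer. For $L=2$, merge the affine map into the ramps. This gives an interpolator with $R\le L+C_0$, where $C_0$ depends only on the data. Let $T=\operatorname{tr}\Sigma>0$, which is the error of the best constant predictor. Every minimizer then satisfies
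$$\mathrm{MSE}+\lambda R\le\min\{\lambda(L+C_0),\,T\}. \tag{3}$$
If $\lambda(L+C_0)<T$, this excludes $W=0$.

Now take a nontrivial minimizer. It has $P>0$, since otherwise it is constant and its penalized parameters could be set to zero. Let $D$ be the diameter of the inputs. The predictions have diameter at most $PD$, so
$$\mathrm{MSE}\ge T-2\sqrt T\,DP.$$
By AM–GM and (3),
$$\lambda LP^{2/L}\le\lambda R\le\min\{T,\,2\sqrt T\,DP\}. \tag{4}$$
Use the first bound if $P\ge1$ and the second if $P\le1$. In both cases $\lambda L\le C$, which proves (i).

For (ii), suppose that $P\le\min\{1,\sqrt T/(4D)\}$. Then $T/2\le\mathrm{MSE}\le\lambda(L+C_0)$. For small $\lambda_0$ this forces $\lambda L\ge T/4$ and $L\ge4$. Now (4) gives $(T/4)P^{1/2}\le2\sqrt TDP$, so $P\ge T/(64D^2)$. Thus $P\ge c$ in all cases. By (2) and (3),
$$\mathrm{MSE}/\lambda+2\log P+\sum_lE_l\le C_0,$$
and (ii) follows.

For (iii), multiplying $(W_l,b_l)$ by $t>0$ and $W_{l+1}$ by $1/t$ preserves $f$. Stationarity at $t=1$ gives $\rho_{l+1}^2=\rho_l^2+\|b_l\|^2$. Hence $\rho_l$ is nondecreasing, and $\log P_l$ is convex in $l$. ∎

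The next lemma follows two inputs through a network. Fix $x,x'$ with $h(x)\ne h(x')$, and define
$$\Delta_l=h^l(x)-h^l(x')\quad(0\le l<L),\qquad \delta_l=1-\frac{\|\Delta_l\|^2}{\rho_l^2\|\Delta_{l-1}\|^2}\in[0,1)\quad(1\le l<L).$$
Let $\omega_l$ be the distance from the origin to the line through $h^l(x)$ and $h^l(x')$.

**Lemma A.2.** *We have $\sum_{l<L}\delta_l\le2\log\big(P_{L-1}\|\Delta_0\|/\|\Delta_{L-1}\|\big)$. Moreover, for $1\le l<L$:*

*(i) $\|W_lp\|\le\rho_l\sqrt{\delta_l}\,\|p\|$ whenever $p\perp\Delta_{l-1}$;*

*(ii) $\|\Delta_l-W_l\Delta_{l-1}\|\le\rho_l\sqrt{\delta_l}\,\|\Delta_{l-1}\|$;*

*(iii) $\omega_l\le\rho_l\sqrt{\delta_l}\,(\omega_{l-1}+\|\Delta_{l-1}\|)+\|b_l\|$.*

*Proof.* The first claim follows by summing $\delta_l\le-\log(1-\delta_l)$.

Put $v=W_l\Delta_{l-1}$. Since $\|v\|\ge\|\Delta_l\|$, the direction $\Delta_{l-1}$ accounts for at least $(1-\delta_l)\rho_l^2$ of $\|W_l\|_F^2$. This proves (i).

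At the two preactivations of neuron $j$, the ReLU agrees with an affine map $t\mapsto\Gamma_jt+c_j$, where $\Gamma_j\in[0,1]$ and $c_j=\Gamma_j(1-\Gamma_j)|v_j|$. Indeed, take $\Gamma_j\in\{0,1\}$ unless the two values have strictly opposite signs, in which case take the chord. With $\Gamma=\operatorname{diag}(\Gamma_j)$ we have $\Delta_l=\Gamma v$ and
$$\|c\|^2\le\|(I-\Gamma)v\|^2\le\|v\|^2-\|\Gamma v\|^2\le\rho_l^2\delta_l\|\Delta_{l-1}\|^2.$$
This proves (ii).

Let $p$ be the point nearest the origin on the line in layer $l-1$, so that $p\perp\Delta_{l-1}$. The point $\Gamma(W_lp+b_l)+c$ lies on the line in layer $l$. Bounding its norm with (i) proves (iii). ∎

The last lemma concerns functions $g$ on the grid $0=\xi_1<\dots<\xi_K=1$. Let $s_k$ be the slope of $g$ between $\xi_k$ and $\xi_{k+1}$, and set $s_0=s_K=0$. Define
$$\kappa_k(g)=s_k-s_{k-1}\quad(1\le k\le K),\qquad N(g)=\frac12\sum_k|\kappa_k(g)|.$$
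The functional $N$ is a seminorm that vanishes on constants, and $\sum_k\kappa_k(g)=0$. Since $|s_k|\le N(g)$, we have $|g(\xi_i)-g(0)|\le N(g)$.

The ramps satisfy $\kappa(r_k)=e_k-e_K$, where the $e_k$ are the standard basis vectors. In particular, $N(r_k)=1$. We also apply $\kappa_k$ coordinatewise to vector-valued functions.

**Lemma A.3.** *We have $N(\sigma(g))\le N(g)$. Consequently, the neurons of any network evaluated on this grid satisfy $\sum_jN(h^l_j)^2\le P_l^2$. If the output is scalar, then $N(f)\le P$.*

*Proof.* Let $G$ be the piecewise linear interpolant of $g$, extended by constants outside $[0,1]$. The total variation of $G'$ is $2N(g)$.

Take a maximal interval of positive length on which $G\le0$, and replace $G$ by zero there. The slope just before the interval is some $\alpha\le0$, and the slope just after it is some $\beta\ge0$. At an infinite endpoint we use the slope $0$. The variation between these two slopes becomes $|\alpha|+|\beta|=|\beta-\alpha|$, which is at most its previous value. Treating the intervals one at a time shows that $(\sigma\circ G)'$ has variation at most $2N(g)$.

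The slopes of $\sigma(g)$ are averages of $(\sigma\circ G)'$ over consecutive intervals. Such averaging does not increase variation, which proves the first claim.

By Cauchy–Schwarz, a neuron with incoming weight vector $w$ has seminorm at most $\|w\|\big(\sum_jN(h_j^{l-1})^2\big)^{1/2}$. The remaining claims follow by induction from $N(h^0)=N(r_1)=1$. ∎

## B Proof of Theorem 4.2

For each $\tau$, use Lemma A.1(ii) to choose $\lambda_0$ so that every nontrivial minimizer has $\max_i\|\hat y_i-y_i\|\le\tau^4$. In this section, $o(1)$ and $O(\cdot)$ refer to $\tau\to0$. They are uniform in $L$, $d$, $\lambda\le\lambda_0$ and the minimizer. Errors in vectors and matrices are measured in the Euclidean and Frobenius norms.

Dividing the inputs and all biases by $\tau$ gives a *rescaled network* with the same weights. Its features are $g(\xi)=h(\tau\xi)/\tau$. On the grid, its output is
$$F=\sum_ka_ku_kr_k+O(\tau^3).$$
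Let $w_j$ be column $j$ of $W$, and put $N_j=N(g_j)$.

**Step 1: matching bounds on the cost.** Consider the network that copies $x$ through $L-2$ single neurons, computes $\tau\psi(x/\tau)$, and applies $V$. It interpolates $\mathcal D_\tau$. All its weight matrices have norm one, and its biases cost $\tau^2\sum_ka_k\xi_k^2\le\tau^2$. By (2), the minimizer therefore satisfies
$$2\log P+\sum_lE_l\le\tau^2. \tag{5}$$

The positive and negative parts of $\kappa(g_j)$ both have mass $N_j$. We can therefore write
$$\kappa(g_j)=\sum_{p\ne q}\pi_{jpq}(e_p-e_q),\qquad \pi_{jpq}\ge0,\qquad\sum_{p\ne q}\pi_{jpq}=N_j.$$
Set $u_K=0$. The angle assumption implies that $\{u_1,\dots,u_K\}$ has diameter one. Since $\kappa_k(F)=a_ku_k+O(\tau^3)$ for $k<K$,
$$1+O(\tau^3)=\sum_k\langle u_k,\kappa_k(F)\rangle=\sum_{j,p,q}\pi_{jpq}\langle w_j,u_p-u_q\rangle\le\sum_j\|w_j\|N_j\le\rho_LP_{L-1}=P. \tag{6}$$
The last inequality uses Lemma A.3.

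Together, (5) and (6) give $P=1+o(1)$ and $\sum_lE_l\le\tau^2+O(\tau^3)$. It follows that:

- $\max_l|\rho_l-1|=o(1)$, so $P_{L-1}$ and $P_{L-2}$ are $1+o(1)$;
- every hidden bias of the rescaled network has norm at most $1+o(1)$;
- $P_l\le1+o(1)$ for all $l$, by Lemma A.1(iii).

We also obtain
$$\sum_j(\|w_j\|-N_j)^2\le\rho_L^2+P_{L-1}^2-2\sum_j\|w_j\|N_j=o(1). \tag{7}$$

**Step 2: each neuron is close to one ramp.** For each $j$, choose $k(j)<K$ and a sign $\chi_j$ maximizing $\chi_j\langle w_j,u_{k(j)}\rangle$. This choice corresponds to the ordered pair $(k(j),K)$ if $\chi_j=1$, and to $(K,k(j))$ otherwise. Let $\pi_j$ be the mass on that pair, and let $\nu_j=N_j-\pi_j$ be the remaining mass.

There is a fixed $c>0$ such that every other pair satisfies $\langle w_j,u_p-u_q\rangle\le(1-c)\|w_j\|$. For $p,q<K$, this holds because $\|u_p-u_q\|<1$. The remaining differences are the distinct unit vectors $\pm u_k$. If $u$ is the chosen one and $u'$ is another, then $\langle w_j,u'\rangle\le\langle w_j,(u+u')/2\rangle$, and $\|(u+u')/2\|<1$.

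The first inequality in (6) has slack $o(1)$, so
$$\sum_j\|w_j\|\nu_j=o(1),\qquad \sum_j\pi_j\big(\|w_j\|-\chi_j\langle w_j,u_{k(j)}\rangle\big)=o(1). \tag{8}$$
By (7), (8) and Cauchy–Schwarz, $\sum_j\nu_j^2\le\sum_j\nu_jN_j=o(1)$. Hence $\sum_j(\|w_j\|-\pi_j)^2=o(1)$. Adding twice the second sum in (8) gives
$$\sum_j\|w_j-\chi_j\pi_ju_{k(j)}\|^2=o(1).$$
By construction, we also have $N(g_j-\chi_j\pi_jr_{k(j)})\le\nu_j$.

Let $q_k\in\mathbb R^d$ have entries $\chi_j\pi_j$ on $I_k=\{j:k(j)=k\}$ and zeros elsewhere. These vectors have disjoint supports, and we have shown that
$$W=\sum_ku_kq_k^T+o(1),\qquad g(\xi_i)-g(0)=\sum_kq_kr_k(\xi_i)+o(1). \tag{9}$$
Multiplying the two expressions gives $\sum_k(\|q_k\|^2-a_k)u_kr_k=o(1)$ on the grid. The ramps are linearly independent there, so $\|q_k\|^2=a_k+o(1)$. The matrix $Q$ with columns $q_k/\|q_k\|$ now satisfies the first two assertions of the theorem.

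**Step 3: the last preactivations lie near a line.** Apply Lemma A.2 to the rescaled network and the inputs $\xi_K$ and $\xi_{K-1}$. By (9),
$$\Delta_{L-1}=(\xi_K-\xi_{K-1})\sum_kq_k+o(1).$$
Thus $\|\Delta_{L-1}\|/\|\Delta_0\|=1+o(1)$, and so $\sum_l\delta_l=o(1)$. Since $\omega_0=0$, part (iii) of the lemma gives $\omega_l\le3$ for every $l$ by induction, once $\tau$ is small.

The activations in layer $L-2$ have diameter at most $2$. Their components orthogonal to $\Delta_{L-2}$ therefore have norm at most $5$. Let $z$ be the preactivation in layer $L-1$, and let $v$ be the unit vector along $W_{L-1}\Delta_{L-2}$. Parts (i) and (ii) of the lemma give real numbers $t_i$ such that
$$z(\xi_i)=t_iv+\beta+o(1),\qquad v=\sum_kq_k+o(1),\qquad \beta:=b_{L-1}/\tau. \tag{10}$$
Here $\|\beta\|\le1+o(1)$. Also $|t_i-t_1|\le1+o(1)$, because $z$ is $P_{L-1}$-Lipschitz.

**Step 4: the feature at the origin.** Assume $a_1\le1/2$. A set of neurons written as a subscript denotes restriction to those coordinates. By (9),
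$$g(\xi_2)-g(0)=\xi_2q_1+o(1). \tag{11}$$
Restrict (10) and (11) to $I_1$. Since $\sigma$ is $1$-Lipschitz and $\|v_{I_1}\|=\|q_1\|+o(1)$, we obtain $|t_2-t_1|\ge\xi_2-o(1)$.

Let $J$ be the set of neurons that are positive at both $0$ and $\xi_2$. On $J$, the vectors $g$ and $z$ agree at these two inputs. Hence $|t_2-t_1|\,\|v_J\|\le\xi_2\sqrt{a_1}+o(1)$, and therefore
$$\|v_J\|\le\sqrt{a_1}+o(1). \tag{12}$$
Let $S\subseteq J$ be the set of neurons that are positive on the whole grid. We bound $g(0)$ on three groups of neurons.

*Neurons outside $J$.* These satisfy $g_j(0)\le|g_j(\xi_2)-g_j(0)|$. By (11), $\|g_{J^c}(0)\|\le\sqrt{a_1}+o(1)$.

*Neurons in $J\setminus S$.* These satisfy $g_j(0)\le\max_i|z_j(0)-z_j(\xi_i)|$. By (10) and (12), $\|g_{J\setminus S}(0)\|\le\sqrt{a_1}+o(1)$.

*Neurons in $S$.* A small change in the bias of such a neuron can be cancelled by the free output bias, so optimality forces $\beta_S=0$. Hence $\|g_S(0)\|\le|t_1|\,\|v_J\|+o(1)$, and it remains to bound $t_1$.

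No neuron has a strictly negative preactivation on the whole grid, since deleting its incoming parameters would reduce $R$. So for $j\notin S$, zero lies between the least and greatest values of $z_j$. This bounds $|z_j(0)|$ by $P_{L-2}$ times the norm of row $j$ of $W_{L-1}$. Thus $\|z_{S^c}(0)\|\le1+o(1)$, and (10) gives $|t_1|\,\|v_{S^c}\|\le2+o(1)$. By (12), $\|v_{S^c}\|^2\ge1/2-o(1)$, so $t_1^2\le8+o(1)$.

Adding the three groups gives $\|g(0)\|^2\le10a_1+o(1)$. This is at most $16a_1$ for small $\tau$. ∎

## C Proof of Theorem 4.1

Let $k_0=\lceil2(n+3)/\varepsilon\rceil$, $K=2k_0$ and $\xi_i=(i-1)/(K-1)$. Choose unit vectors $u_{K-2}$ and $u_{K-1}$ with positive entries, at an angle just below $60^\circ$, so that
$$2-2\langle u_{K-2},u_{K-1}\rangle^2\ge\frac32-\frac\varepsilon2.$$
Choose the other $u_k$ distinct, with positive entries, and close to $u_{K-2}$. Do this so that the whole family spans $\mathbb R^n$ and all pairwise angles remain below $60^\circ$. The spanning property makes $\Sigma$ positive definite.

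For a large integer $Z$, set
$$a_k=\frac{Z^{2k}}{\sum_{j=1}^{K-1}Z^{2j}},\qquad \mu_i=Z^{2(K-\max(i,k_0))+4}\quad(i<K),\qquad\mu_K=1.$$
Apply Theorem 4.2 with accuracy $\sqrt{a_1}/Z$ to obtain $\tau$ and $\lambda_0$. In this section, $o(1)$ refers to $Z\to\infty$ with $K$ and the $u_k$ fixed. It is uniform over all minimizers covered by that theorem.

Index the distinct examples by $i=1,\dots,K$. Then $y_1=0$, and for $i\ge2$,
$$h_i-h_1=\frac{\tau\sqrt{a_{i-1}}}{K-1}\big(Qe_{i-1}+o(1)\big),\qquad y_i=\frac{\tau a_{i-1}}{K-1}\big(u_{i-1}+o(1)\big). \tag{13}$$

**(i)** Since $\|h_1\|\le4\tau\sqrt{a_1}$, we have $\tilde h_i=Qe_{i-1}+o(1)$ for $i\ge3$. Each index $i\le k_0$ carries a fraction $1/k_0+o(1)$ of the sample. The squared projections of an orthonormal family onto a subspace of dimension at most $n$ sum to at most $n$. Both metrics are therefore at least
$$\frac{k_0-2-n}{k_0}-o(1),$$
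which exceeds $1-\varepsilon$ for large $Z$. Taking instead $K=M$ and all $\mu_i=1$, and using all indices $i\ge3$, proves comment 3 of Section 4.1.

**(ii)** The products $\mu_ia_{i-1}$ are equal for the $k_0$ indices $k_0\le i\le K-1$. For every other $i\ge2$, they are smaller by a factor of at least $Z^2$. By (13), a scalar multiple of
$$\sum_i\mu_i(h_i-h_1)(h_i-h_1)^T$$
is within $o(1)$ of an orthogonal projection of rank $k_0$. Centering at the mean subtracts a positive semidefinite matrix of rank at most one. By interlacing, the result has at least $k_0-1$ eigenvalues equal to $1+o(1)$, and none exceeds $1+o(1)$. Hence $\mathrm{EVR}_n\le n/(k_0-1)+o(1)$, which is at most $\varepsilon$ for large $Z$.

**(iii)** The product $\mu_ia_{i-1}^2$ at $i=K-1$ exceeds every other such product by a factor of at least $Z^2$. Thus
$$\sum_i\mu_iy_iy_i^T=\mu_{K-1}\|y_{K-1}\|^2\big(u_{K-2}u_{K-2}^T+o(1)\big).$$
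By the comparison in (ii), $\|\sum_i\mu_iy_i\|=O(\mu_{K-1}\|y_{K-1}\|)$. Since $\mu_{K-1}/M=o(1)$, centering is negligible, and
$$\Sigma/\operatorname{tr}\Sigma\to u_{K-2}u_{K-2}^T.$$
As $n\ge2$, it follows that $\lambda_{\min}/\operatorname{tr}\Sigma\to0$. The normalization of $\Sigma^{1/2}-\gamma^{1/2}I_n$ therefore tends to $u_{K-2}u_{K-2}^T$, uniformly over $\gamma\in(0,\lambda_{\min})$.

On the other hand,
$$WW^T=\sum_ka_ku_ku_k^T+o(1)\to u_{K-1}u_{K-1}^T.$$
Hence $\mathrm{NRC3}(\gamma)\to2-2\langle u_{K-2},u_{K-1}\rangle^2$, uniformly in $\gamma$. Fixing a sufficiently large $Z$ completes the proof. ∎

## D Proof of Theorem 4.3

All constants in this section depend only on the data. We may assume that $L$ is large. Fix a nontrivial minimizer and put
$$m=\lceil\sqrt L\rceil,\qquad\eta=L^{-1/4}\log L.$$
Lemma A.1(i) gives $\lambda\le C/L$, so the rest of that lemma applies. In particular, $|\hat y_i-\hat y_j|\ge c$ for $i\ne j$, all $\rho_l$ lie in $[c,C]$, and all $P_l\le C$.

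For each pair of training inputs, $\|\Delta_l\|/P_l$ is nonincreasing in $l$. It lies between $|\hat y_i-\hat y_j|/P\ge c$ and $\|x_i-x_j\|\le C$. Let $\bar\delta_l$ be the sum of $\delta_l$ over all pairs. Lemma A.2 gives
$$\sum_{l<L}\bar\delta_l\le C. \tag{14}$$

The main step compares the minimizer with networks whose later biases are arbitrary. We make those biases cheap by running the computation at a small scale and amplifying the scalar result at the end.

**Lemma D.1.** *Consider a network of width $d$ and depth at most $L$ whose first $\lfloor L/2\rfloor$ hidden layers are those of the minimizer. Suppose that its product of weight norms is $P'\le P$. Suppose also that its predictions are within $\zeta$ of the $\hat y_i$, where $\zeta\ge0$ is below a sufficiently small constant. Then*
$$2\log(P/P')+\sum_{l>L/2}E_l\le C(\eta+\zeta),$$
*where the $E_l$ are those of the minimizer.*

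*Proof.* We convert the given network into a competitor of depth $L$ whose predictions are exactly the $\hat y_i$.

*Step 1: remove $m+1$ layers.* The layers $2m+1,\dots,\lfloor L/2\rfloor$ contain at least $c\sqrt L$ disjoint blocks of $m+3$ consecutive layers. By (14), one block $k+1,\dots,k'+1$, with $k'=k+m+2$, has $\sum\bar\delta_l\le\delta:=CL^{-1/2}$. Put
$$p_i=\frac{h^k(x_i)-h^k(x_1)}{P_k},\qquad p_i'=\frac{h^{k'}(x_i)-h^{k'}(x_1)}{P_{k'}},\qquad v=\frac{p_2}{\|p_2\|},\qquad v'=\frac{p_2'}{\|p_2'\|}.$$
Corresponding squared distances in the two configurations differ by $O(\delta)$. Polarization gives $\langle p_i',v'\rangle=\langle p_i,v\rangle+O(\delta)$.

The $p_i'$ are nearly collinear. To see this, suppose that $p_i'$ is not parallel to $v'$, and let $\theta$ be the angle between them. Let $e$ be a unit vector in their span that is orthogonal to $p_i'$. Applying Lemma A.2(i) in layer $k'+1$ to the pairs $(i,1)$ and $(2,1)$ gives
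$$\sqrt\delta\ \ge\ \frac{\|W_{k'+1}e\|}{\rho_{k'+1}}\ \ge\ \sqrt{1-\delta}\,\sin\theta-\sqrt\delta .$$
Thus $p_i'=\langle p_i,v\rangle v'+O(\sqrt\delta)$ for all $i$.

Replace layers $k+1,\dots,k'$ by the single layer
$$h\mapsto\sigma\Big(h^{k'}(x_1)+\frac{P_{k'}}{P_k}\,v'v^T\big(h-h^k(x_1)\big)\Big).$$
On the data, its output differs from $h^{k'}(x_i)$ by $O(P_{k'}\sqrt\delta)$. The later layers are $(P'/P_{k'})$-Lipschitz, so the new predictions satisfy $y_i'=\hat y_i+O(\eta+\zeta)$. The depth is now at most $L-m-1$, and the product of weight norms is still $P'$.

*Step 2: restore the predictions.* Order the examples so that $\hat y_1<\dots<\hat y_M$. These values are separated by $c$, so the $y_i'$ have the same order. The piecewise linear map sending $y_i'$ to $\hat y_i$ has slopes $1+O(\eta+\zeta)$. Hence
$$\hat y_i-\hat y_1=\sum_{j<M}\alpha_j\,\sigma(y_i'-y_j'),\qquad\sum_j|\alpha_j|=1+O(\eta+\zeta).$$

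Replace the output layer by hidden neurons $\sqrt{|\alpha_j|}\,\sigma(y'-y_j')$. Follow them with one hidden neuron with weights $\operatorname{sign}(\alpha_j)\sqrt{|\alpha_j|}$. This neuron computes $\hat y_i-\hat y_1\ge0$, and its layer has index at most $L-m$. Copy its value to the output layer $L$ using weights one and zero hidden biases, and use the output bias $\hat y_1$.

The predictions are now exact. The product of weight norms is $P''=P'(1+O(\eta+\zeta))$. We have $P''\le C$, and also $P''\ge c$ because the predictions are separated.

*Step 3: rescale.* Multiplying the weights of layer $l$ by $t_l>0$ and its bias by $t_1\cdots t_l$ preserves the predictions, provided that $\prod_lt_l=1$. Use this freedom to give the layers the norms
$$\rho_l''=\begin{cases}\rho_l,&l\le m,\\ \rho_lL^{-1/m},&m<l\le2m,\\ P_{2m}^{-1/(L-3m)},&2m<l\le L-m,\\ (P''L)^{1/m},&l>L-m.\end{cases}$$
The biases in the first $2m$ layers do not increase in norm.

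The $\rho_l$ are nondecreasing and $\sum_l(\log\rho_l)^2\le C$. Therefore
$$\log\rho_l\ge-\frac C{\sqrt m}\ \ (l>m),\qquad\log\rho_l\le\frac C{\sqrt L}\ \ (l\le2m),\qquad|\log P_{2m}|\le C\sqrt m. \tag{15}$$
For $s\ge0$ we have
$$\varphi(\rho^2e^{-s})-\varphi(\rho^2)\le(1-\rho^2)s+\rho^2s^2/2.$$
With $s=2(\log L)/m$, the second group of layers therefore increases $\sum\varphi$ by $O(\log L/\sqrt m+\log^2L/m)$. The third group contributes $O(m/L)$ in total, and the fourth contributes $O(\log^2L/m)$. All these terms are $O(\eta)$.

By (15), every product of consecutive $\rho_l$ within the first $2m$ layers is at most $C$. So the original activations satisfy
$$\|h^{2m}(x_i)\|\le C\Big(1+\sum_{l\le2m}\|b_l\|\Big)\le C\sqrt m.$$
After rescaling, they are at most $C\sqrt m/L$. Also $\rho_1''\cdots\rho_l''\le C/L$ for $2m\le l\le L-m$.

*Step 4: shrink the remaining biases.* For each neuron in layers $2m+1,\dots,L-m$, let $t$ be the point nearest zero in the interval spanned by its preactivations on the data. Subtract $t$ from these preactivations. This changes the neuron's activations on the data by the constant $-\max(t,0)$. All these shifts can therefore be realized together by changing only biases. The neuron in layer $L-m$ already has least preactivation zero, so its values and the predictions are unchanged.

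Zero now lies in the interval spanned by each of these neurons' preactivations. Each preactivation is thus bounded by its oscillation over the data. The Lipschitz bound, applied row by row, shows that the preactivation vectors in these layers have norm $O(1/L)$. Each bias is a preactivation minus a weighted previous activation, so it has norm $O(\sqrt m/L)$. The total cost of these biases is $O(m/L)$.

By (2), the competitor has
$$R''\le L+2\log P'+\sum_{l\le2m}E_l+C(\eta+\zeta).$$
It has the same MSE as the minimizer, so $R\le R''$. Applying (2) to $R$ proves the lemma. ∎

*Proof of Theorem 4.3.* Apply Lemma D.1 to the minimizer itself. This gives $\sum_{l>L/2}E_l\le C\eta$.

Put $\zeta=\eta^{1/4}$ and $m'=\lceil\eta^{-1/2}\rceil$. By (14), some $k\in[L-m',L-1]$ has $\bar\delta_k\le C\zeta^2$. By Cauchy–Schwarz,
$$\sum_{l\ge k}\big(\|b_l\|+|\log\rho_l|\big)\le C\sqrt{m'\eta}\le C\zeta. \tag{16}$$

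We first show that the activations in layer $k$ lie near a ray. Fix a pair of training inputs. Lemma A.2(iii) gives
$$\omega_l\le\vartheta_l\omega_{l-1}+C,\qquad\text{where }\vartheta_l=\rho_l\sqrt{\delta_l}\text{ and }\sum_l\vartheta_l^2\le C.$$
By AM–GM, a product of $j$ of the $\vartheta_l$ with distinct indices is at most $(C/j)^{j/2}$. This is summable in $j$, so iterating the recursion gives $\omega_l\le C$ for all $l$. One more application of Lemma A.2(iii) gives $\omega_k\le C\zeta$.

Let $p$ be the longest of the vectors $h^k(x_i)$. Put $u=p/\|p\|$ and $s_i=\langle u,h^k(x_i)\rangle$. The $s_i$ are nonnegative because ReLU activations are nonnegative. The triangle with vertices $0$, $p$ and $h^k(x_i)$ has area at most $C\zeta\|p\|$. Its height over the side from $0$ to $p$ is therefore $O(\zeta)$, that is,
$$h^k(x_i)=s_iu+O(\zeta).$$

Let $g$ be the image of $u$ under layers $k+1,\dots,L-1$ with their biases deleted. That map is positively homogeneous, so (16) gives
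$$h_i=s_ig+O(\zeta),\qquad\|g\|\le P_{L-1}/P_k. \tag{17}$$

Next we show that $g$ is nearly parallel to $W^T$. Consider the first $k$ layers followed by the output weights $(Wg)u^T$ and the output bias $b$. By (17), this network predicts $\hat y_i+O(\zeta)$. Its product of weight norms is $P'=P_k|Wg|\le P$. Lemma D.1 gives
$$\frac{|Wg|}{\|W\|\,\|g\|}\ \ge\ \frac{P'}P\ \ge\ 1-C\zeta. \tag{18}$$
The lines spanned by $g$ and $W^T$ thus make an angle $O(\sqrt\zeta)$.

Finally, $\|h_i-h_j\|\ge|\hat y_i-\hat y_j|/\rho_L\ge c$ for $i\ne j$. So all but at most one of the $h_i$ have norm at least $c/2$. By (17), these make an angle $O(\zeta)$ with $g$.

The feature matrix, centered or not, has spectral norm at least a positive constant. It is also within $O(\zeta)$ of a matrix whose columns are multiples of $g$. Its leading left singular vector therefore makes an angle $O(\zeta)$ with the line spanned by $g$, and $\mathrm{EVR}_1\ge1-O(\zeta^2)$.

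Together with (18), these facts give $\mathrm{NRC1}\le1/M+O(\zeta^2)$ and $\mathrm{NRC2}\le1/M+O(\zeta)$. Since $\zeta=L^{-1/16}(\log L)^{1/4}=O(L^{-1/17})$, the theorem follows. ∎
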